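# On the Optimal Number of Backups for Symmetric Stream Statistics under Approximate Fault Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate fault tolerance lets a stream processor skip backups and accept a bounded error after failures. We determine how many backups a given accuracy requires, up to polylogarithmic factors in cost and a constant factor in error. The result covers every statistic of an insertion-only stream that depends only on the multiset of key frequencies and is insensitive to small relative changes in frequencies and ranks.

We present *Ladder*, a single sketch that is told neither the statistic nor the number of failures. Suppose that some algorithm estimates such a statistic under $k$ failures with $B$ backups of unlimited size, and that some other algorithm estimates it in $S$ bits without failures. Then Ladder estimates it under $k$ failures with $\tilde O(B)$ small backups and $\tilde O(S)$ bits at the same time. For example, for constant $p\ge1$, the $\ell_p$ norm of a stream with $n$ distinct keys costs $\tilde\Theta(\min\{k^{p-1},n^{1-1/p}\})$ backups. We assume that the stream and the failure times are fixed in advance. Our lower bounds assume a key universe that is polynomially larger than the stream.

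## 1 Introduction

A stream processor keeps its state in volatile memory and sees each item once. Whatever it has not backed up is lost when it fails. Backing up everything is expensive, and it is often unnecessary, since many streaming algorithms return estimates anyway.

Cheng, Huang, and Lee [10, 14] built AF-Stream on this observation. It issues a backup when the state divergence or the number of pending items exceeds a threshold. Their work leaves two questions open. The first is how to choose backups for a desired accuracy: they translate thresholds into accuracy one algorithm at a time, and they list automatic configuration as future work. The second is how the cost must grow with the number of failures. AF-Stream halves its thresholds after each failure, so logarithmically many failures within a window bring it back to error-free backups. No lower bound says how much of this cost is necessary.

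We answer both questions for continuous symmetric statistics of insertion-only streams, in the model of §2. The class includes frequency moments, distinct counts, entropy, all symmetric norms, and the rank–frequency curve itself. The closest earlier result is by Jayaram, Woodruff, and Zhou [16]. They minimize the number of state changes for moments, heavy hitters, and related problems. In our terms, that is the case of a failure after every item. We treat every number of failures and the whole class of statistics, as follows.

First, we identify what $B$ backups can preserve. Let $x_1\ge x_2\ge\cdots$ be the sorted frequencies. Under $k$ failures, the attainable resolution at rank $r$ is essentially
$$\max_{1\le\kappa\le k}\ \kappa\,x_{B\kappa r}.$$
Given enough space, Ladder recovers the curve to this resolution, up to a small relative distortion (Theorem 1). With a logarithmic factor fewer backups, no algorithm can resolve changes of this size, however large its backups are (Theorem 2).

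Second, we prove that Ladder is optimal for every continuous symmetric statistic, up to polylogarithmic factors in cost and a constant factor in error (Theorem 3). The comparison uses the same $k$ on both sides. The competing algorithm may be tailored to the statistic, to $k$, and to a neighborhood of the input.

Third, the same theorem shows that, within these factors, there is no trade-off between backups and space. Ladder simultaneously matches the best fault-tolerant algorithm with unlimited space and the smallest algorithm that never faces a failure.

Finally, we derive explicit bounds for symmetric norms (Theorem 4). For constant $p\ge1$, the $\ell_p$ norm costs $\tilde\Theta(\min\{k^{p-1},n^{1-1/p}\})$ backups. For the sum of the $r$ largest frequencies, a constant number of failures already forces $\tilde\Theta(n/r)$ backups, and further failures add nothing.

## 2 Streaming Statistics under Failures

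### 2.1 Overview and Model

A stream consists of at most $m\ge20$ items. Each item is a key from a universe $\mathcal U$ with $m^4\le|\mathcal U|\le m^{O(1)}$. Only the lower bounds need $|\mathcal U|\ge m^4$. Let $L=\lceil\log_2m\rceil+1$, and let $\varepsilon\in(0,1/10]$ be an accuracy parameter. The notation $\tilde O$ hides factors polynomial in $L/\varepsilon$.

Let $f_i$ be the frequency of key $i$, and let $x$ list the frequencies in nonincreasing order, padded with zeros. A *vector* always means a nonincreasing, finitely supported sequence of nonnegative integers. Inequalities, maxima, and minima of vectors are coordinatewise. For real $a>0$, let $N_x(a)=|\{r:x_r\ge a\}|$. Thus $y\le x$ if and only if $N_y\le N_x$.

**Failures and backups.** A worker has volatile memory and durable storage. After each item it may issue one *backup*, which writes arbitrary data to storage. This covers both state backups and item backups. A *failure* may then erase the memory, and items are not replayed. At most $k\ge1$ failures occur. They cut the stream into at most $k+1$ *lifetimes*. The items and the failure times are arbitrary, but they do not depend on the algorithm's random choices. *Space* counts memory and storage together.

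**Competing algorithms.** Our lower bounds allow an algorithm unlimited computation and a free random string that survives failures. It may also know the position of the current item and the times of all past failures. Ladder uses none of these.

### 2.2 Classes of Statistics

A *symmetric statistic* is a map $F$ from vectors to a set with a metric $d$, which may take the value $\infty$. For relative error we use $d(s,t)=|\ln(s/t)|$. Write
$$y\preceq_\varepsilon x\quad\text{if}\quad N_y(a)\le e^\varepsilon N_x(e^{-\varepsilon}a)\ \text{ for all }a>0,$$
and write $y\approx_\varepsilon x$ if this holds in both directions. So $y\approx_\varepsilon x$ means that the two rank–frequency curves are within $\varepsilon$ of each other, along both axes, on a log–log plot. Let $\mathcal D(x)=\{y:y\preceq_\varepsilon x\}$. Its members have at most $2m$ items.

We call $F$ *$(\varepsilon,\omega)$-continuous below $x$* if $d(F(y),F(y'))\le\omega$ whenever $y,y'\in\mathcal D(x)$ and $y\approx_\varepsilon y'$. No monotonicity or additivity is required.

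An algorithm is *$\eta$-accurate below $x$* if, on every stream with vector $y\in\mathcal D(x)$ and under every permitted failure pattern, its output is within $\eta$ of $F(y)$ with probability at least $2/3$.

**Examples.** Every symmetric norm has $\omega=2\varepsilon$ in relative error. Indeed, if $y\preceq_\varepsilon y'$, then for every $r$,
$$\sum_{j\le r}y_j=\int_0^\infty\min\{r,N_y(a)\}\,da\le e^{2\varepsilon}\sum_{j\le r}y'_j,$$
and symmetric norms are monotone under weak majorization [3, Ch. IV]. Similarly, the $p$-th moment has $\omega=(1+p)\varepsilon$, the distinct count has $\omega=\varepsilon$, and entropy has $\omega=O(\varepsilon L)$ in additive error. A statistic such as the parity of the stream length has no small $\omega$, and our results say nothing useful about it.

## 3 Ladder Design

Ladder takes $m$, $\varepsilon$, and two positive integer budgets $B,S\le\mathrm{poly}(m/\varepsilon)$. It samples keys and makes each sample prove, in memory, that its key recurs. Only samples that pass this test are backed up.

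### 3.1 Architecture

Let $\delta=\varepsilon/4$, and let $C$ be a sufficiently large absolute constant. Set
$$K=\lceil400/\delta^2\rceil,\qquad R=\lceil400LK/\delta\rceil,\qquad \Lambda=CBLR^2K,$$
and let $W$ be the least power of two that is at least $CSL^4R^2K^2$.

Let $\lambda_0(\theta)=\lceil\theta/(8L)\rceil$. The *grid* consists of the integers up to $m$ obtained from $1$ by repeating $\theta\mapsto\theta+\lambda_0(\theta)$. It has $O(L^2)$ elements.

A *piece* of a key is the sequence of its occurrences in one lifetime. An occurrence is *$\theta$-mature* if it is at least the $\theta$-th in its piece.

For each grid value $\theta$ and all $J,\ell\in\{0,\dots,L\}$, Ladder runs an odd number $\Theta(L)$ of independent copies of a *probe*. A probe has a rate $p=2^{-J}$ and a pairwise independent hash function $h:\mathcal U\to[2^\ell W]$. The hash seeds are saved in the first backup. Key $i$ is *selected* if $h(i)\le W$, and $h(i)$ is then its *bucket*. The probe ignores all other keys.

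### 3.2 Backup and Recovery

A bucket has volatile slots $V_0,\dots,V_{L-1}$ and durable slots $D_0,\dots,D_J$. A slot holds at most one *token*, which names a key. When key $i$ arrives at an unlocked bucket, one of the following rules applies.

1. If $i$ has no token, the probe creates one with probability $p$ and gives it count $1$.
2. If $i$ has a volatile token, its count increases by one.
3. If $i$ has a token in $D_d$ with $d<J$, and the occurrence is $\theta$-mature, the token moves to $D_{d+1}$ with probability $2^{-d}$.

A token with count $c<\theta$ sits in $V_{\lfloor\log_2c\rfloor}$. As soon as its count equals $\theta$, it moves to $D_0$. A token that enters an occupied slot destroys the occupant.

A token that enters $D_J$ *locks* the bucket, which from then on ignores other keys. Starting with the locking occurrence, each $\theta$-mature occurrence of the key increments a durable *tally* with probability $p$. The tally stops at $2R$.

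**Backup.** An *update* of a probe is an item at which its durable slots or tallies change. The change is written in the backup that follows the item, along with the probe's update count. A probe stops permanently after $\Lambda$ updates.

**Recovery.** After a failure, the worker reloads the durable state and starts with empty volatile slots. Each durable token has a volatile counter of the occurrences of its key. This counter equals $\theta$ when the token enters $D_0$, and it restarts from zero after a failure. It therefore recognizes the later $\theta$-mature occurrences exactly. Recovery writes nothing.

### 3.3 Estimation

For $\lambda\in[m]$, let $J(\lambda)=\max\{0,\lfloor\log_2(\lambda/R)\rfloor\}$. For each triple $(\theta,\lambda,\ell)$, consider a probe with parameters $(\theta,J(\lambda),\ell)$. A bucket *accepts* if it is locked and its tally is at least $(1-2\delta)p\lambda$. If $A$ buckets accept, the probe's estimate is $2^\ell A$ when $\ell=0$ or $A\ge K/2$, and zero otherwise. The estimate of the triple is the median over the copies.

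The output is the vector $\hat x$ for which $N_{\hat x}(a)$ is the largest estimate among triples with $\theta+\lambda-1\ge a$. This value is zero if there is no such triple. The vector is represented implicitly by the durable state. Any statistic $F$ is estimated by $F(\hat x)$, and we do not count the cost of evaluating $F$.

### 3.4 Error Analysis

For a vector $y$, define the *backup resolution* and the *space resolution* by
$$E^{\rm b}_r(y)=\max_{\kappa\le(k+1)/2}\kappa\,y_{B\kappa r},\qquad E^{\rm s}_r(y)=\max_\kappa\ \kappa\,y_{S\kappa^2r}.$$
In both, $\kappa$ ranges over the powers of two $1,2,4,\dots$. Both resolutions are vectors, and both are monotone in $y$.

**Theorem 1.** *Ladder uses $\tilde O(S)$ bits of space. It issues $\tilde O(B)$ backups, which write $\tilde O(B)$ bits in total. For every stream with vector $x$ and every pattern of at most $k$ failures, with probability at least $1-1/m$ there is a vector $y$ such that $\hat x\approx_\varepsilon y$ and*
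$$x-16E^{\rm b}(x)-E^{\rm s}(x)\le y\le x.$$

**Proof.** See Appendix A.

**Remarks.** The number $k$ appears only in the guarantee. Ladder keeps to its budgets however many failures occur.

For a Zipf curve $x_r\propto r^{-\alpha}$, away from the end of its support and ignoring rounding,
$$E^{\rm b}_r/x_r=\Theta\big(B^{-\alpha}\max\{1,k^{1-\alpha}\}\big).$$
So the number of failures affects the resolution when $\alpha<1$, but not when $\alpha\ge1$.

## 4 Optimality

We next show that no algorithm sees changes below these resolutions. Below, $B_0$ and $S_0$ are positive integers.

**Theorem 2.** *Let $x$ have at most $m$ items, let $F$ be $(\varepsilon,\omega)$-continuous below $x$, and let $y\le y'\le x$ be vectors. Then $d(F(y),F(y'))\le2(\eta+\omega)$ in each of the following cases.*

*(a) Some algorithm is $\eta$-accurate below $x$ under $k$ failures, and it issues at most $B_0$ backups in expectation on each of those inputs. Moreover, $B\ge4000B_0L/\varepsilon$ and $y'\le y+E^{\rm b}(y)$.*

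*(b) Some algorithm with $S_0$ bits of space is $\eta$-accurate below $x$ without failures. Moreover, $S\ge2000S_0L^2/\varepsilon$ and $y'\le y+E^{\rm s}(y)$.*

**Proof.** See Appendix B.

The following is our main result.

**Theorem 3.** *Let $x$ have at most $m$ items, and let $F$ be $(\varepsilon,\omega)$-continuous below $x$. Suppose that there are two algorithms, possibly different, that are $\eta$-accurate below $x$:*

- *one tolerates $k$ failures with at most $B_0$ expected backups, of any size;*
- *the other uses $S_0$ bits of space and need not tolerate failures.*

*Run Ladder with $B\ge4000B_0L/\varepsilon$ and $S\ge2000S_0L^2/\varepsilon$. On every stream with vector $x$ and at most $k$ failures, with probability at least $1-1/m$,*
$$d(F(\hat x),F(x))\le35(\eta+\omega).$$
*With the smallest such budgets, Ladder issues $\tilde O(B_0)$ backups and uses $\tilde O(S_0)$ bits. If $S>m$, the second algorithm is not needed.*

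**Proof.** See Appendix C.

**Remarks.** Theorem 3 does not follow from the statements of Theorems 1 and 2 alone. The rare keys that hide a frequent key might themselves be hidden by rarer keys, and so on, with an error at every step. The proof shows that this cascade does not occur. It bounds Ladder's error by the resolution of vectors that Ladder has essentially recovered (Lemma 2).

If Ladder discards its memory after every item, it becomes an ordinary streaming algorithm with $\tilde O(B)$ state changes. Conversely, an algorithm with $B_0$ state changes tolerates any number of failures with $B_0$ backups. Taking $k=2m$ therefore gives the same optimality in the state-change model of [16], for every continuous symmetric statistic.

## 5 Case Study: Symmetric Norms

Let $\|\cdot\|$ be a symmetric norm on finitely supported sequences, and let $\varphi(s)$ be the norm of a vector of $s$ ones. With maxima over integers $1\le s\le t\le n$, define
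$$\beta(k,n)=\max_{\varphi(t)\le k\varphi(s)}\frac ts\cdot\frac{\varphi(s)}{\varphi(t)},\qquad \sigma(n)=\max\ \frac ts\left(\frac{\varphi(s)}{\varphi(t)}\right)^2.$$

**Theorem 4.** *Consider streams with at most $n$ distinct keys and at most $m$ items, where $4\le2n\le m$.*

*(a) Under $k$ failures, Ladder estimates $\|x\|$ within a factor $1\pm O(\varepsilon)$ with probability at least $1-1/m$. It uses $\tilde O(\beta(kL/\varepsilon,n))$ backups and $\tilde O(\sigma(n))$ bits.*

*(b) Suppose that an algorithm estimates $\|x\|$ within a factor $1.1$ with probability $2/3$. If it tolerates $k\ge16$ failures with $B_0$ expected backups, then $B_0=\Omega(\beta(k/16,n/2)/L)$. If it uses $S_0$ bits, then $S_0=\Omega(\sigma(n/2)/L^2)$.*

**Proof.** See Appendix D.

**Example.** For $\ell_p$ we have $\varphi(s)=s^{1/p}$, and for the sum of the $r\le n$ largest frequencies we have $\varphi(s)=\min\{s,r\}$. For constant $p$, Theorem 4 gives the following costs, which are tight up to $\mathrm{poly}(L/\varepsilon)$ factors.

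| Statistic | Backups under $k$ failures | Space |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $\min\{k^{p-1},n^{1-1/p}\}$ | $1$ |
| $\ell_p$, $p>2$ | $\min\{k^{p-1},n^{1-1/p}\}$ | $n^{1-2/p}$ |
| Top-$r$ sum, $k\ge16$ | $n/r$ | $n/r$ |

In particular, the self-join size $\|x\|_2^2$ costs about one backup per failure until $k$ reaches $\sqrt n$, and nothing more after that. For a general norm, the two values of $\beta$ in Theorem 4 can be far apart. Theorem 3 has no such gap in $k$.

## 6 Related Work

**Fault tolerance.** Spark Streaming [21] and Flink [7] recover exactly, using checkpoints and logged input. AF-Stream [10, 14] introduced bounded-error recovery for streams, and our model abstracts its setting. Qiao et al. [18] bound the extra iterations that imperfect recovery causes in machine learning. None of these works gives lower bounds on the number of backups.

**Few state changes.** Jayaram, Woodruff, and Zhou [16] prove that $\tilde\Theta(n^{1-1/p})$ state changes are necessary and sufficient for the $p$-th moment, with near-optimal space. Their lower bound holds even for a universe of size $n$, whereas ours needs a larger one. Our probes combine sample-and-hold [12], pick-and-drop sampling [6], probabilistic counting [17], and the idea from [16] of letting only comparable samples evict each other. We add the split between volatile and durable slots, and an analysis against the pieces that failures create.

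**Distributed monitoring.** Monitoring a moment across $k$ sites [11] has communication cost with the same factor $k^{p-1}$, as shown by Woodruff and Zhang [20]. A lifetime resembles a site, and we borrow from that work the idea of combining a local threshold with sampling. Those lower bounds count bits, so they do not limit the number of backups when one backup may be arbitrarily large.

**Universal sketches.** We use the key subsampling of Indyk and Woodruff [15]. Without failures, space bounds are known for symmetric norms [4], nearly all frequency sums [5], and frequency profiles [9]. The space bounds in Theorem 4 are essentially those of [4], whose "important levels" inspired our notion of covering. Theorem 2(b) adapts the set-disjointness method [1, 2, 8]. We prove it because the joint optimality claim needs this form. Its stopping-time step follows the idea behind Hellinger subadditivity bounds such as the one in [13]. The goal of one canonical algorithm for all continuous symmetric properties comes from Valiant's work on distribution testing [19].

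## 7 Conclusions

For continuous symmetric statistics of insertion-only streams, one sketch achieves nearly optimal backup cost and nearly optimal space for every number of failures. It needs a backup budget and a space budget, but no statistic-specific thresholds. Our results are theoretical, and the hidden polynomials in $L/\varepsilon$ are large. Deletions, joins of different streams, and failures that react to the algorithm's behavior remain open.

## Appendix A: Proof of Theorem 1

Fix the stream and the failure times. The proof has three parts. We define a set of points under the rank–frequency curve (§A.1), show that they determine the curve up to the two resolutions (§A.2), and show that the probes find them (§A.3).

### A.1 Exposed and Clear Points

Let $g_i^\theta$ be the number of $\theta$-mature occurrences of key $i$, and let $G_\theta(\lambda)=|\{i:g_i^\theta\ge\lambda\}|$. Both are nonincreasing in $\theta$. Since a key has at most $k+1$ pieces,
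$$g_i^\theta\ge f_i-(k+1)(\theta-1),\qquad\text{and}\qquad f_i\ge g_i^\theta+\theta-1\ \text{ if }g_i^\theta\ge1.\tag{1}$$
Call a grid value $\theta$ *regular* if $G_\theta(1)\le2G_\theta(\lambda_0(\theta))$.

**Lemma 1.** *For every integer $b\in[m]$, there is a regular grid value in $(b/2,b]$.*

*Proof.* If $b\le8L$, then $b$ is a grid value with $\lambda_0(b)=1$, so it is regular.

Otherwise, the grid steps that start at or below $b$ are shorter than $b/(4L)$. So $(b/2,b]$ contains at least $2L$ grid values. A key with a piece of length at least $\theta+\lambda_0(\theta)$ has $g_i^\theta\ge\lambda_0(\theta)$. Hence, if $\theta$ is not regular,
$$G_{\theta+\lambda_0(\theta)}(1)\le G_\theta(\lambda_0(\theta))<G_\theta(1)/2.$$
As $G_\theta(1)$ is a nonincreasing integer in $[0,m]$, at most $L$ grid values fail to be regular. ∎

A *point* is a pair $(\theta,\lambda)$ with $\theta$ regular, $\lambda\ge\lambda_0(\theta)$ an integer, and $G_\theta(\lambda)\ge1$. Its *height* is $a=\theta+\lambda-1$ and its *width* is $N=G_\theta(\lambda)$. By (1), $x_N\ge a$. Also,
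$$\max\{\theta,\lambda\}\le a\le9L\lambda.$$

The point is *exposed* if
$$\mu G_\theta(\mu)\le B\lambda N\quad\text{for all integers }\lambda_0(\theta)\le\mu\le\lambda.$$
Suppose that $\theta$ is regular and $G_\theta(\mu)\ge1$. Let $\mu^*$ maximize $\mu'G_\theta(\mu')$ over the integers $\lambda_0(\theta)\le\mu'\le\max\{\mu,\lambda_0(\theta)\}$. Then
$$(\theta,\mu^*)\text{ is exposed},\qquad \mu G_\theta(\mu)\le2\mu^*G_\theta(\mu^*).\tag{2}$$
Regularity is used here when $\mu<\lambda_0(\theta)$.

A point with height $a'$ and width $N'$ *covers* a point with height $a$ and width $N$ if
$$N'\min\{1,a'/a\}^2>4SN.$$
A covering point is strictly wider than the point it covers. Covering is transitive, because
$$\min\{1,a''/a\}\ge\min\{1,a''/a'\}\cdot\min\{1,a'/a\}.$$
An exposed point is *clear* if no exposed point covers it. An exposed point that is not clear is covered by a clear point: take the widest exposed point that covers it.

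Let $u$ be the least vector with $u_N\ge a$ for every exposed point. Let $v$ be the least such vector for the clear points. Then $v\le u\le x$.

### A.2 What the Clear Points Determine

**Lemma 2.** *We have $x\le u+16E^{\rm b}(u)$ and $u\le v+E^{\rm s}(v)$.*

*Proof.* Fix $r$ with $\Delta=x_r-u_r>0$. Let $b=\lceil\Delta/(2k+2)\rceil$, and choose a regular $\theta\in(b/2,b]$. Then $(k+1)(\theta-1)<\Delta/2$.

Let $\lambda$ be the $r$-th largest of the numbers $g_i^\theta$. By (1), $\lambda>u_r+\Delta/2$. In particular $\lambda\ge\theta\ge\lambda_0(\theta)$. So $(\theta,\lambda)$ is a point of width at least $r$ and height greater than $u_r$. By the definition of $u$, it is not exposed.

Let $\mu$ maximize $\mu G_\theta(\mu)$ over $[\lambda_0(\theta),\lambda]$. Then $(\theta,\mu)$ is exposed and $G_\theta(\mu)>Br\lambda/\mu$. Let $\kappa$ be the largest power of two that is at most $\min\{\lambda/\mu,(k+1)/2\}$. The exposed point gives $u_{B\kappa r}\ge\max\{\theta,\mu\}$. Therefore
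$$E^{\rm b}_r(u)\ge\kappa\max\{\theta,\mu\}\ge\min\{\lambda/2,\ (k+1)\theta/4\}\ge\Delta/16.$$

For the second inequality, suppose that $u_r>v_r$. Then $u_r$ is the height $a$ of an exposed point that has width $N\ge r$ and is not clear. Let a clear point with height $a'$ and width $N'$ cover it. Let $\kappa\ge1$ be the least power of two with $\kappa a'\ge a$. Since $\kappa\le2\max\{1,a/a'\}$, covering gives $N'\ge S\kappa^2N$. Thus $v_{S\kappa^2r}\ge a'$, and $E^{\rm s}_r(v)\ge\kappa a'\ge u_r$. ∎

The next lemma bounds the traffic that competes with a clear point.

**Lemma 3.** *Let $(\theta,\lambda)$ be clear, with height $a$ and width $N$. Then:*

*(i) $\sum_i\min\{g_i^\theta,\lambda\}\le2BL\lambda N$;*

*(ii) $\sum_i\min\{g_i^\theta,\lambda\}^2\le16SLa^2N$;*

*(iii) $\sum_i\min\{bg_i^b,a^2\}\le16SLa^2N$ for every integer $1\le b\le\theta$.*

*Proof.* We use $\sum_{\mu\le m}1/\mu\le L$ throughout.

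(i) Exposure and regularity give $\mu G_\theta(\mu)\le2B\lambda N$ for every $1\le\mu\le\lambda$. The sum in question equals $\sum_{\mu\le\lambda}G_\theta(\mu)$.

(ii) Let $\lambda_0(\theta)\le\mu\le\lambda$. If $\mu G_\theta(\mu)\le\lambda N$, then $\mu^2G_\theta(\mu)\le a^2N$. Otherwise $(\theta,\mu)$ is exposed, because $(\theta,\lambda)$ is. Its height lies in $[\mu,a]$, and it does not cover $(\theta,\lambda)$. So $\mu^2G_\theta(\mu)\le4Sa^2N$.

By regularity, $\mu^2G_\theta(\mu)\le8Sa^2N$ then holds for every $1\le\mu\le\lambda$. The sum in question is at most $\sum_{\mu\le\lambda}2\mu G_\theta(\mu)$.

(iii) Choose a regular $\theta'\in(b/2,b]$, and put $M=\lceil a^2/b\rceil$. Since $b\le a$, we have $\lambda_0(\theta')\le M\le2a^2/b$.

For each $\mu\le M$ with $G_{\theta'}(\mu)\ge1$, (2) supplies an exposed point $(\theta',\mu^*)$ with $\mu^*\le M$. Let $a'$ be its height and $N'$ its width. Since $b\le2\theta'\le2a'$ and $\mu^*\le a'$, we have $b\mu^*\le2\min\{a,a'\}^2$. This point does not cover $(\theta,\lambda)$, so
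$$b\mu G_{\theta'}(\mu)\le2b\mu^*N'\le4\min\{a,a'\}^2N'\le16Sa^2N.$$
As $g_i^b\le g_i^{\theta'}$, the sum in question is at most $b\sum_{\mu\le\min\{M,m\}}G_{\theta'}(\mu)$. ∎

### A.3 Analysis of a Probe

Fix a triple $(\theta,\lambda,\ell)$. Write $J=J(\lambda)$, $p=2^{-J}$, $\pi=2^{-\ell}$, $a=\theta+\lambda-1$, and $g_i=g_i^\theta$. Note that $1\le p\lambda\le2R$, and that $p\lambda\ge R$ when $J>0$.

We flip all coins in advance, whether or not they are used. Each occurrence has a *launch coin* of bias $p$ for rule 1. Each $\theta$-mature occurrence also has a coin of bias $2^{-d}$ for every level $d<J$, and a *tally coin* of bias $p$. All coins are independent of each other and of $h$.

**Lemma 4.** *With probability at least $0.9$, the probe's estimate is at most $(1+\delta)N_x((1-3\delta)a)$.*

*Proof.* A tally is at most the number of successful tally coins of its key. Consider a key with $g_i<(1-3\delta)\lambda$. If $J=0$, it is never accepted. If $J>0$, a Chernoff bound shows that it is accepted with probability at most $e^{-\delta^2R/3}$. So, with probability at least $0.99$, no such key is accepted.

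In that case $A\le Z$, where $Z$ counts the selected keys with $g_i\ge(1-3\delta)\lambda$. By (1), $\mathbb EZ\le\pi N_x((1-3\delta)a)$. If $\ell=0$, then $Z$ is constant and we are done.

If $\ell>0$, a violation requires both $Z\ge K/2$ and $Z>(1+\delta)\mathbb EZ$. Pairwise independence gives $\mathrm{Var}\,Z\le\mathbb EZ$. If $\mathbb EZ\ge K/4$, Chebyshev's inequality bounds the probability of the second event by $4/(\delta^2K)$. Otherwise it bounds that of the first by $4/K$. Both bounds are at most $0.01$. ∎

**Lemma 5.** *Let $(\theta,\lambda)$ be clear with width $N$, and let $\ell=\max\{0,\lfloor\log_2(N/K)\rfloor\}$. With probability at least $0.9$, the probe's estimate is at least $(1-\delta)N$.*

*Proof.* Call key $i$ *large* if $g_i\ge\lambda$. There are $N$ large keys. We have $\pi N\le2K$, and $\pi N\ge K$ when $\ell>0$. We first analyze the probe without its limit of $\Lambda$ updates.

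*Ideal tokens.* Call an occurrence *early* if at least $\theta-1$ occurrences follow it in its piece. Key $i$ has $g_i$ early occurrences. An undisturbed token launched at the $s$-th early occurrence reaches $D_0$ at the $s$-th mature occurrence. Tokens launched at other occurrences never become durable.

The *ideal token* of $i$ is launched at the first early occurrence whose launch coin succeeds. It follows the rules as if no other key existed, so it depends only on the coins of $i$. No older token of $i$ can block this launch. An older token from the same piece would have had an early launch, and older tokens from previous pieces were volatile and have been erased.

At any fixed time, the ideal token occupies $V_d$ with probability at most $p2^d$, since it must have been launched at one of $2^d$ particular occurrences.

The same bound holds for $D_d$ with $d<J$. The index of the mature occurrence at which the token enters $D_d$ is a geometric variable of parameter $p$ plus an independent variable. So it takes each value with probability at most $p$. The token then stays for $c$ further mature occurrences with probability $(1-2^{-d})^c$, and these probabilities sum to $2^d$ over $c\ge0$.

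*Interference.* For another key $j$, we define *potential arrivals*. They depend only on the coins of $j$, and they include all actual arrivals of its tokens in slots.

- For $b=2^d<\theta$, a successful launch coin that is followed by at least $b-1$ occurrences in its piece gives a potential arrival in $V_d$, at the time when the count would reach $b$. The expected number is $pg_j^b$.
- A successful early launch coin gives a potential arrival in $D_0$, at the corresponding mature occurrence. The expected number is $pg_j$.
- For $d\ge1$, if some early launch coin of $j$ succeeds, then each successful coin of level $d-1$ gives a potential arrival in $D_d$. The expected number is at most $pg_j\cdot g_j2^{1-d}$.

Thus, for every $0\le d\le J$, the expected number of potential arrivals in $D_d$ is at most $2pg_j^22^{-d}$.

Say that $j$ *threatens* $i$ if $j$ has a potential arrival in $D_J$, or in another slot while the ideal token of $i$ occupies it. The coins of $i$ and $j$ are independent, and $2^{-J}=p$. Hence this event has probability at most
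$$\min\Big\{1,\ p^2\sum_{b=2^d<\theta}bg_j^b+2(J+1)p^2g_j^2\Big\}.$$
Since $pa\ge p\lambda\ge1$, this is at most
$$p^2\sum_{b=2^d<\theta}\min\{bg_j^b,a^2\}+2(J+1)p^2\min\{g_j,\lambda\}^2.$$
By Lemma 3(ii) and (iii), and since $pa\le18LR$, the sum over all $j\ne i$ is $O(SL^4R^2N)$.

Two given keys are both selected and share a bucket with probability $\pi^2/W$, independently of the coins. So the expected number of selected large keys that are threatened by a key in their own bucket is
$$O\big((\pi N)^2SL^4R^2/W\big)\le0.01,$$
by the choice of $W$. Let $\mathcal G$ be the event that there is none. On $\mathcal G$, the selected large keys lie in distinct buckets once they lock them, and each follows its ideal token.

*Acceptance.* Let $T_i$ be the index of the mature occurrence at which the ideal token reaches $D_J$. To define it in all cases, continue the occurrences of $i$ fictitiously past the end of the stream. Then
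$$\mathbb ET_i=2^J+\sum_{d<J}2^d,\qquad\text{so}\qquad\mathbb E[T_i-1]=2^{J+1}-2\le2\lambda/R.$$
By Markov's inequality, the expected number of selected large keys with $T_i-1>\delta\lambda$ is at most $2K\cdot2/(\delta R)\le0.01$.

For a large key with $T_i-1\le\delta\lambda$, at least $(1-\delta)\lambda$ tally coins apply. If $J=0$, all of them succeed. If $J>0$, fewer than $(1-2\delta)p\lambda$ succeed with probability at most $e^{-\delta^2R/2}$. The cap of $2R\ge p\lambda$ does not prevent acceptance. A union bound over the keys costs another $0.01$.

*Update limit.* On $\mathcal G$, each selected large key has at most one durable token in the whole run. Any other selected key has at most one for each successful early launch coin. By Lemma 3(i), the sum of these upper bounds has expectation at most
$$\pi N+\pi p\cdot2BL\lambda N\le10BLRK.$$
A durable token causes at most $J+1+2R\le3R$ updates. By Markov's inequality, the probability that $\mathcal G$ holds and the probe reaches $\Lambda$ updates is at most $0.01$.

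*Conclusion.* Except with probability $0.04$, the limit is never reached and every selected large key is accepted. If $\ell=0$, the estimate is then at least $N$. If $\ell>0$, Chebyshev's inequality shows that at least $(1-\delta)\pi N\ge K/2$ large keys are selected, except with probability $1/(\delta^2K)\le0.01$. ∎

### A.4 Completing the Proof

There are $O(L^5)$ probes, counting copies. Each has $W$ buckets with $O(L)$ slots, and each makes at most $\Lambda$ updates of $\tilde O(1)$ bits. This proves the resource bounds.

There are $O(mL^3)$ triples. Take medians over $\Theta(L)$ copies and apply a union bound. With probability at least $1-1/m$, the conclusions of Lemmas 4 and 5 then hold for all the triples to which they apply. In that case, for all $a>0$,
$$(1-\delta)N_v(a)\le N_{\hat x}(a)\le(1+\delta)N_x((1-3\delta)a).$$
Since $\delta=\varepsilon/4$, this gives $v\preceq_\varepsilon\hat x\preceq_\varepsilon x$.

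Define $y$ by $N_y=\min\{N_x,\max\{N_v,N_{\hat x}\}\}$. The bound $N_y\le\max\{N_v,N_{\hat x}\}$ gives $y\preceq_\varepsilon\hat x$. The bound $N_y\ge\min\{N_x,N_{\hat x}\}$ gives $\hat x\preceq_\varepsilon y$. Therefore
$$v\le y\le x,\qquad \hat x\approx_\varepsilon y,\qquad\hat x\in\mathcal D(x).\tag{3}$$
Lemma 2 and monotonicity give $x-y\le x-v\le16E^{\rm b}(x)+E^{\rm s}(x)$. ∎

## Appendix B: Proof of Theorem 2

We build two random streams. One has a vector close to $y$, the other has a vector close to $y'$, and the algorithm cannot tell them apart. We may assume $y\ne y'$.

### B.1 The Two Streams

Let $z=y'-y$. For the powers of two $\kappa$ allowed in the relevant resolution, set
$$\text{(a)}\quad Q_\kappa=B\kappa,\quad t_\kappa=4000B_0\kappa;\qquad\qquad\text{(b)}\quad Q_\kappa=S\kappa^2,\quad t_\kappa=2000S_0L\kappa^2.$$
In both cases $t_\kappa\le\varepsilon Q_\kappa/L$.

We can write
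$$z_r=\sum_\kappa\kappa\,w_{\kappa,r}\qquad\text{with integers }\ 0\le w_{\kappa,r}\le y_{Q_\kappa r}.$$
To see this for $z_r>0$, let $\kappa_r$ attain the resolution at $r$, and put $w_{\kappa_r,r}=\lfloor z_r/\kappa_r\rfloor$. Use the binary digits of the remainder for the smaller $\kappa$. These digits obey the bound, because $y_{Q_\kappa r}\ge y_{Q_{\kappa_r}r}\ge1$. Discard every $\kappa$ whose coefficients all vanish. At most $L$ values remain.

Let $n=N_y(1)$. A *label* is a tuple $X\in\mathcal U^n$. The *$\kappa$-block* with label $X$ consists of $w_{\kappa,r}$ copies of $X_r$, for $r=1,\dots,n$ in turn.

The *null stream* has one phase for each remaining $\kappa$. The phase consists of $t_\kappa$ $\kappa$-blocks with independent uniform labels. We call their keys *decoys*. After all phases, the stream ends with $y_r$ copies of $\xi_r$ for each $r$, where $\xi$ is one more independent uniform label.

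The *planted stream* is the same, except that certain blocks have their label replaced by $\xi$. If exactly $\kappa$ blocks are replaced in each phase $\kappa$, then $\xi_r$ occurs $y'_r$ times.

For every $a>0$, the number of decoys with at least $a$ copies is at most
$$\sum_\kappa t_\kappa\,|\{r:y_{Q_\kappa r}\ge a\}|\le\sum_\kappa t_\kappa N_y(a)/Q_\kappa\le\varepsilon N_y(a).$$
In particular, the streams have at most $2m$ items and use at most $2m$ random keys. These keys are all distinct except with probability $2m^2/|\mathcal U|\le2/m^2\le0.005$.

Suppose that the keys are distinct and the right numbers of blocks are replaced. Then the null vector is $\approx_\varepsilon y$, the planted vector is $\approx_\varepsilon y'$, and both lie in $\mathcal D(x)$.

Let $\gamma$ bound the probability that this fails. The output on the null stream is within $\eta+\omega$ of $F(y)$ with probability at least $2/3-\gamma$. The output on the planted stream is within $\eta+\omega$ of $F(y')$ with the same probability bound. Let $\tau$ be the total variation distance between the two outputs. If
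$$\tau+2\gamma<1/3,\tag{4}$$
then the two balls of radius $\eta+\omega$ intersect, which proves the theorem. It remains to choose the replaced blocks so that (4) holds.

### B.2 Part (a)

Let $q=1/(100B_0)$. In phase $\kappa$, mark each block independently with probability $q$, until $\kappa$ blocks are marked or the phase ends. The marked blocks are the ones replaced by $\xi$. In *both* streams, a failure occurs immediately after each marked block. There are at most $\sum_\kappa\kappa\le k$ failures.

Since $qt_\kappa=40\kappa$, Chebyshev's inequality shows that phase $\kappa$ gets too few marks with probability at most $40/(39^2\kappa)$. Summing over the phases and adding the collision probability gives $\gamma\le0.06$.

Run the algorithm on both streams with the same random string. Let $X^{(j)}$ be the null label of block $j$. Consider the state of the null run just before this block. Let $I_j(X)$ indicate that the algorithm, started in this state, issues a backup during block $j$ if the block has label $X$.

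This state is independent of both $X^{(j)}$ and $\xi$, so $\mathbb EI_j(\xi)=\mathbb EI_j(X^{(j)})$. Given the past and both labels, block $j$ is marked with probability at most $q$. The expected number of backups in the null run is at most $B_0+2m\cdot2/m^2\le2B_0$, where the second term accounts for key collisions. Therefore
$$\Pr\big[\text{some marked }j\text{ has }I_j(X^{(j)})=1\text{ or }I_j(\xi)=1\big]\le2q\sum_j\mathbb EI_j(X^{(j)})\le0.04.$$

Outside this event, the two runs agree at every block boundary, by induction. An unmarked block is the same in both runs. A marked block leaves the storage unchanged in both, and the failure then erases the memory. The final parts of the streams are identical, so the outputs agree. Hence $\tau\le0.04$, and (4) holds.

### B.3 Part (b)

Split phase $\kappa$ into $\kappa$ *segments* of $q_\kappa=2000S_0L\kappa$ blocks. In each segment, replace one uniformly random block. There are no failures, and $\gamma\le0.005$.

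Fix the algorithm's random string. Let $M_s$ be its state after segment $s$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\xi,M_1,M_2,\dots)$ on the null and planted streams. The output is a function of this tuple.

Write $P_s(\cdot\mid M)$ and $Q_s(\cdot\mid M,\xi)$ for the two transition laws of segment $s$ from state $M$. Define
$$\Delta_s(M,\xi)=\mathrm{KL}\big(Q_s(\cdot\mid M,\xi)\,\big\|\,P_s(\cdot\mid M)\big).$$
For fixed $M$ and uniform $\xi$, the average of $Q_s$ is $P_s$. So $\mathbb E_\xi\Delta_s$ is the mutual information between $\xi$ and the next state. Conditioning on the position of the replaced block, which is independent of $\xi$, can only increase this information. Let $X^{(1)},\dots,X^{(q_\kappa)}$ be the independent labels of the segment. Then
$$\mathbb E_\xi\Delta_s(M,\xi)\le\frac1{q_\kappa}\sum_jI(X^{(j)};M_s)\le\frac{S_0}{q_\kappa}.$$
Under $\mathbb P$, the label $\xi$ is independent of all the states. Hence
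$$\mathbb E_{\mathbb P}\sum_s\Delta_s(M_{s-1},\xi)\le\sum_\kappa\frac{\kappa S_0}{q_\kappa}\le\frac1{2000}.$$

Let $s^*$ be the first segment at which the running sum of the $\Delta_s$ exceeds $1/200$, or $\infty$ if there is none. Whether $s^*=s$ is determined by $\xi$ and the states before segment $s$. Let $\mathbb Q'$ use the planted transitions for $s<s^*$ and the null transitions from $s^*$ on.

The chain rule gives $\mathrm{KL}(\mathbb Q'\|\mathbb P)\le1/200$. By Pinsker's inequality, $\mathbb Q'$ and $\mathbb P$ are within $0.05$ in total variation. Markov's inequality gives $\mathbb P[s^*<\infty]\le0.1$, and so $\mathbb Q'[s^*<\infty]\le0.15$.

The laws $\mathbb Q$ and $\mathbb Q'$ can be coupled to agree unless $s^*<\infty$. Thus $\mathbb P$ and $\mathbb Q$ are within $0.2$. Averaging over the random string gives $\tau\le0.2$, and (4) holds. ∎

## Appendix C: Proof of Theorem 3

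Condition on the event (3), which has probability at least $1-1/m$. Put $y'=\max\{y,u\}$, so that $y\le y'\le x$. We move from $\hat x$ to $x$ in three stages.

(i) By (3) and continuity, $d(F(\hat x),F(y))\le\omega$.

(ii) By Lemma 2 and $v\le y$,
$$y'-y\le u-v\le E^{\rm s}(v)\le E^{\rm s}(y).$$
Theorem 2(b) gives $d(F(y),F(y'))\le2(\eta+\omega)$. If $S>m$, then $E^{\rm s}(y)=0$, so $y'=y$ and this stage is not needed.

(iii) By Lemma 2 and $u\le y'$, we have $x\le y'+16E^{\rm b}(y')$. For $j=0,\dots,16$, define the vectors
$$y^{(j)}=\min\{x,\ y'+jE^{\rm b}(y')\}.$$
Then $y^{(0)}=y'$ and $y^{(16)}=x$. By monotonicity,
$$y^{(j)}\le y^{(j+1)}\le y^{(j)}+E^{\rm b}(y^{(j)}).$$
Sixteen applications of Theorem 2(a) give $d(F(y'),F(x))\le32(\eta+\omega)$.

The three stages add up to at most $35(\eta+\omega)$. The resource bounds follow from Theorem 1. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Put $k'=kL/\varepsilon$, $B=\lceil L\beta(k',n)/\varepsilon\rceil$, and $S=\lceil L^2\sigma(n)/\varepsilon^2\rceil$. Splitting the ranks into dyadic intervals shows that every vector $E$ with at most $m$ nonzero entries satisfies
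$$\|E\|\le L\max_sE_s\varphi(s).$$
Also, $x_t\varphi(t)\le\|x\|$ for every $t$.

A nonzero entry of $E^{\rm b}(x)$ has the form $E^{\rm b}_s=\kappa x_t$, with $t=B\kappa s\le n$ and $\kappa\le k$. Thus
$$E^{\rm b}_s\varphi(s)\le\|x\|\cdot\kappa\varphi(s)/\varphi(t).$$
If $\varphi(t)>k'\varphi(s)$, the last factor is at most $k/k'=\varepsilon/L$. Otherwise it is at most $\beta(k',n)/B\le\varepsilon/L$. Hence $\|E^{\rm b}(x)\|\le\varepsilon\|x\|$.

For $E^{\rm s}(x)$ we have $t=S\kappa^2s\le n$, and the same factor is at most $\sqrt{\sigma(n)/S}\le\varepsilon/L$. Hence $\|E^{\rm s}(x)\|\le\varepsilon\|x\|$.

The vector $y$ of Theorem 1 therefore satisfies $(1-17\varepsilon)\|x\|\le\|y\|\le\|x\|$. By §2.2, $\|\hat x\|$ is within a factor $e^{2\varepsilon}$ of $\|y\|$.

**Part (b).** Use relative error, with $\varepsilon=0.1$, $\omega=0.2$, and $\eta=\ln1.1$. Fix $s\le t\le n/2$. Let $\kappa$ be the power of two in $[4\varphi(t)/\varphi(s),\,8\varphi(t)/\varphi(s))$. Let $y$ consist of $t$ ones, and let $x=y'$ be obtained by adding $\kappa$ to the first $s$ entries of $y$. Then $\|y'\|\ge\kappa\varphi(s)\ge4\|y\|$, so
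$$d(\|y\|,\|y'\|)\ge\ln4>2(\eta+\omega).$$
If $\kappa s\le t$, then $x$ has at most $n$ items, and every vector in $\mathcal D(x)$ has at most $n$ distinct keys and at most $2n\le m$ items. The given algorithm is then $\eta$-accurate below $x$.

For the backup bound, take $(s,t)$ attaining $\beta(k/16,n/2)$, so that $\kappa\le k/2$. Let $B=40000B_0L$. If $B\kappa s\le t$, then $y'\le y+E^{\rm b}(y)$, which contradicts Theorem 2(a). Therefore
$$B>\frac t{\kappa s}\ge\frac{\beta(k/16,n/2)}8.$$

For the space bound, take $(s,t)$ attaining $\sigma(n/2)$, and let $S=20000S_0L^2$. If $S\kappa^2s\le t$, then $y'\le y+E^{\rm s}(y)$, which contradicts Theorem 2(b). Therefore $S>\sigma(n/2)/64$. ∎
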